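# Replacing Parallel Transport on Analytic Surfaces: How Many Channels Does a Reference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent vectors at different points can be averaged without parallel transport: encode each one linearly in $\mathbb R^N$, average there, and decode linearly at the target. Frames, atlases and ambient projection all work this way. We ask how large $N$ must be for such a reference rule to do as well as the transported mean of $n$ noisy copies of a vector of norm at most one. The base is a closed oriented real-analytic surface, the aggregation radius is fixed, and the sampling density is bounded below. The answer is at most $2$ on a flat torus, of order $\log n$ in constant nonzero curvature, and of order $\log^2 n$ when the curvature is not constant and there are conjugate points. These cases cover every analytic metric on the sphere and on the torus. An embedded torus of revolution, which has a global frame, thus needs quadratically more channels than the round sphere, which has none. The lower bound holds however small the radius is. It comes from a branch point of transport at a distant caustic. On the round sphere, requiring rotation equivariance also raises the width from order $\log n$ to order $\log^2 n$.

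## 1 Introduction

Anonymous (2026) showed that a fixed reference rule can have lower risk than parallel transport. On a sphere of curvature $\kappa$, with aggregation radius $\rho$ and noise variance $\sigma^2$, ambient projection wins until $\kappa\rho^2$ reaches order $\sigma^2/n$. That paper also shows that the bias depends on the reference. It separates its two test surfaces by topology: the torus has a global frame and the sphere does not.

Since the bias depends on the reference, a better reference should move the crossover. We determine how far it can move. The relevant resource is the *width* $N$ of a factorization
$$\tau_{a\leftarrow b}=D_aE_b,\qquad T_bM\xrightarrow{\;E_b\;}\mathbb R^N\xrightarrow{\;D_a\;}T_aM .$$
A frame has width 2, ambient projection has width 3, and an atlas of $J$ charts has width $2J$.

**Motivation.** The factorization is what makes these rules cheap. Each observation is encoded once, and no path is computed for any pair of points. Without a limit on width the comparison is empty, because a slightly shrunken copy of transport is itself a reference.

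**Contributions.** All results concern closed oriented analytic surfaces and the model of Section 2.

1. **The optimal width** (Theorem 1). We find its order of growth on every sphere and torus. In higher genus we find it when the curvature is constant or there are conjugate points.
2. **A lower bound from caustics** (Theorem 2). If the curvature is not constant and there are conjugate points, every reference of width $N$ differs from transport by at least $e^{-C\sqrt N}$. This is sharp up to $C$. For uniform approximation of the transported mean, it extends to nonlinear encoders and continuous nonlinear decoders (Corollary 1).
3. **The round sphere** (Section 5). For $\kappa\rho^2\le1/4$, the exponent $1$ of $\sigma^2/n$ in the crossover can be improved to order $1/N$, and no further. Equivariant references need quadratically more channels than general ones.

**Organization.** Sections 2–5 state the results, and Section 6 discusses earlier work. Appendices A–E contain the proofs.

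## 2 Setup and reference width

**Geometry.** Let $M$ be a closed, connected, oriented, real-analytic Riemannian surface. Fix $0<\rho<\operatorname{inj}(M)$, and let $B_a$ be the closed ball of radius $\rho$ about $a$. We write $P_{a\leftarrow b}$ for Levi-Civita transport along the minimizing geodesic.

A *reference of width $N$* is a family $\tau_{a\leftarrow b}=D_aE_b$, where $E_b:T_bM\to\mathbb R^N$ and $D_a:\mathbb R^N\to T_aM$ are bounded Borel families of linear maps. Unlike Anonymous (2026), we require neither smoothness nor $\tau_{a\leftarrow a}=I$. The reference may depend on $n$ and on the sampling laws. Its errors in operator norm are
$$\operatorname{err}_\infty(\tau)=\sup_{a}\sup_{b\in B_a}\|\tau_{a\leftarrow b}-P_{a\leftarrow b}\|,\qquad 
\operatorname{err}_1(\tau)=\sup_a\frac1{|B_a|}\int_{B_a}\|\tau_{a\leftarrow b}-P_{a\leftarrow b}\|\,db .$$

**The radial model.** We use the model of Anonymous (2026, Prop. 7). An anchor $a$ carries an unknown $v^\star\in T_aM$ with $|v^\star|\le1$. We observe $n$ i.i.d. pairs
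$$b_i\sim\mu_a,\qquad y_i=P_{b_i\leftarrow a}v^\star+\xi_i ,$$
where, given $b_i$, the noise has mean zero and covariance $\sigma^2I$ with $\sigma>0$. The law $\mu_a$ is supported in $B_a$ and is at least $\mu_0$ times normalized area there, for a fixed $\mu_0>0$.

The estimator is $\frac1n\sum_i\tau_{a\leftarrow b_i}y_i$. Transport has $\operatorname{MSE}(P)=2\sigma^2/n$. With $\Psi(b)=\tau_{a\leftarrow b}P_{b\leftarrow a}-I$, the bias–variance identity of Anonymous (2026, Thm. 4) reads
$$\operatorname{MSE}(\tau)-\operatorname{MSE}(P)=|\mathbb E\Psi v^\star|^2+\frac1n\operatorname{tr}\operatorname{Cov}(\Psi v^\star)+\frac{\sigma^2}{n}\big(2\operatorname{tr}\mathbb E\Psi+\mathbb E\|\Psi\|_F^2\big).\tag{1}$$

Call $\tau$ *competitive* if (1) is at most zero for every $a$ and every $|v^\star|\le1$. Let $W(n)$ be the least width of a competitive reference. Unless called absolute, constants may depend on $M,\rho,\sigma,\mu_0$.

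**Proposition 1 (Risk and approximation).**

1. *A competitive reference has $\operatorname{err}_1(\tau)\le2\sigma/\sqrt{\mu_0n}$.*
2. *If $\operatorname{err}_\infty(\tau)\le\varepsilon:=\min\{\sigma^2/(5n),1/2\}$, then $(1-2\varepsilon)\tau$ has strictly lower MSE than transport, for every anchor, every $|v^\star|\le1$ and every sampling law on $B_a$.*
3. *Suppose $\operatorname{MSE}(\tau)\le\beta^2$ for every anchor, every $|v^\star|\le 1$ and every law whose density relative to normalized area lies in $[\frac12,\frac32]$. Then $\operatorname{err}_1(\tau)\le36\beta$.*

## 3 When does a narrow reference suffice?

**Theorem 1 (Three regimes).** *As $n\to\infty$, we always have $W(n)=O(\log^2n)$. Moreover:*

1. *If $M$ is flat, then $W(n)\le2$.*
2. *If $M$ has constant nonzero curvature, then $W(n)\asymp\log n$.*
3. *If the curvature is not constant and some geodesic has conjugate points, then $W(n)\asymp\log^2n$.*

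*If $M$ is diffeomorphic to a sphere or a torus, one of these three cases holds.*

*Table 1: Regimes.*

| Surface | Global frame | Order of $W(n)$ |
|---|---|---|
| Flat torus | yes | $1$ |
| Round sphere | no | $\log n$ |
| Closed hyperbolic surface | no | $\log n$ |
| Ellipsoid that is not round | no | $\log^2 n$ |
| Embedded circular torus of revolution | yes | $\log^2 n$ |

Topology therefore does not predict the cost of avoiding transport. In this comparison the torus of Anonymous (2026) is the harder of that paper's two surfaces.

The lower bounds do not depend on demanding an exact tie with transport. By Proposition 1(3), their proofs give the same orders for reaching any rate $n^{-\gamma}$, $0<\gamma<1$, uniformly over sampling densities in $[\frac12,\frac32]$.

## 4 Caustics force width

**Theorem 2 (Lower bound).** *Suppose the curvature of $M$ is not constant and some geodesic has conjugate points. There is a constant $C=C(M,\rho)$ such that every reference of width $N\ge1$ satisfies*
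$$\operatorname{err}_1(\tau)\ge e^{-C\sqrt N}.$$

**The mechanism.** In oriented orthonormal frames, transport is multiplication by a complex number $K(x,y)$. A narrow and accurate reference forces the determinants $\det[K(x_i,y_j)]$ to be very small near the diagonal. Analytic continuation carries this smallness along geodesics up to the first conjugate point.

Green's theorem on Wiedersehen surfaces implies that, unless $M$ is round, some first conjugate point is a fold of the exponential map. There $K$ has a square-root branch point. Near it we construct large diagonally dominant matrices, whose determinants cannot be small.

**Corollary 1 (Nonlinear pooling).** *Let $M$ be as in Theorem 2. Let $E:TM\to\mathbb R^N$, $N\ge1$, be arbitrary, and let each $D_a:\mathbb R^N\to T_aM$ be continuous. Suppose that*
$$\Big|D_a\Big(\frac1n\sum_iE(b_i,y_i)\Big)-\frac1n\sum_iP_{a\leftarrow b_i}y_i\Big|\le\varepsilon$$
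*for all $a$, all $n$, and all data with $b_i\in B_a$ and $|y_i|\le1$. Then $\varepsilon\ge e^{-C\sqrt N}$.*

**Surfaces without conjugate points.** Theorem 1 leaves open the metrics of genus at least two that have nonconstant curvature and no conjugate points. For these we have only an almost-everywhere statement, along a subsequence of sample sizes.

**Proposition 2 (Generic metrics).** *Let $g_0$ be any analytic metric on $M$, and let $g_1$ satisfy the hypotheses of Theorem 2. For almost every $s\in[0,1]$, the metric $(1-s)g_0+sg_1$ has $\limsup_nW(n)/\log^2n>0$.*

## 5 The round sphere: crossover and equivariance

**Theorem 3 (Crossover at width $N$).** *Let $M$ be the round sphere of curvature $\kappa$, and suppose $\kappa\rho^2\le\frac14$ and $\sigma^2\le n$.*

1. *If $\kappa\rho^2\le(\sigma^2/(5n))^{2/m}$ for an integer $m\ge1$, some reference of width $8m$ has strictly lower MSE than transport for every anchor and every $|v^\star|\le1$.*
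2. *If a reference of width $N\ge1$ is competitive, then $\kappa\rho^2\le C(\sigma^2/(\mu_0n))^{1/(2N)}$, with $C$ absolute.*

The reference in part 1 uses two stereographic charts, so it breaks the symmetry of the sphere. Logarithmic width cannot be reached without doing so. Call $\tau$ *equivariant* if $\tau_{ga\leftarrow gb}\,g=g\,\tau_{a\leftarrow b}$ for all $a,b\in S^2$ and $g\in SO(3)$. Ambient projection is an example.

**Theorem 4 (The cost of equivariance).** *On the round sphere, the least width of a competitive equivariant reference is of order $\log^2n$.*

**Limits of the statements.** All dependence on the pair $(a,b)$ counts as part of the reference. This matters on the unit sphere, where $(1+a\cdot b)P_{a\leftarrow b}$ has finite width. A method that applies a separate scalar factor to each pair can therefore compute transport there exactly. Our results give orders of growth, and we do not identify the leading constants.

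## 6 Related work

The closest work is Anonymous (2026), which supplies the model, identity (1) and the idea that a contracting reference can beat transport. It analyses particular references, whereas we optimize over all references of a given width. Das & Snášel (2026) give concentration and minimax bounds for transport-based means, without considering width.

Narasimhan & Ramanan (1961) showed that every metric connection over a compact manifold is induced by projection from a finite-dimensional space. This matches transport to first order. Harland (2022) reaches orders up to four using inverses and intermediate points, which leaves the factorized form. Per-point frames give only flat connections; see Sarkar et al. (2026) for this fact and related rank constraints in attention. We know of no earlier lower bound on the width of a reference that grows with its accuracy.

Our upper bounds use standard separated expansions (Little & Reade, 1984; Greengard & Rokhlin, 1987; see also Webb, 2025). Engquist & Zhao (2018) prove separability lower bounds for Helmholtz kernels as the frequency grows. Here the kernel is fixed and the accuracy grows.

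The geometry of fold conjugate points is due to Warner (1965) and Stefanov & Uhlmann (2012); we rederive the part we need. The anisotropic lattice in Lemma 6 follows the pattern of interpolation in Bergman spaces (Coifman & Rochberg, 1980). The duality step in Corollary 1 is the usual argument that linear methods are optimal for linear functionals (Bakhvalov, 1971). The classification uses the rigidity theorems of Hopf (1948) and Green (1963).

## 7 Conclusion

In the radial model, polylogarithmically many channels suffice to compete with transport on any closed oriented analytic surface. On spheres and tori, the order of growth tells whether the metric is flat, round or neither. Whether logarithmic width forces constant curvature in higher genus remains open.

# Appendix

**Conventions.** Charts and frames are analytic, and frames are oriented and orthonormal. A frame identifies each tangent plane with $\mathbb C$. Transport from the point with coordinate $y$ to the point with coordinate $x$ is then multiplication by $K(x,y)$.

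A reference of width $N$ acts as $v\mapsto\sum_{l\le N}d_l(x)\operatorname{Re}(\overline{e_l(y)}v)$. Its complex-linear part satisfies
$$R(x,y)=\tfrac12\sum_{l\le N}d_l(x)\overline{e_l(y)},\qquad |R-K|\le\|\tau-P\|,\tag{2}$$
because the complex-linear part of a real-linear map $T$ is $(T(1)-iT(i))/2$.

## A Proof of Proposition 1

**Part 1.** Put $\eta=\sigma^2/n$. Drop the covariance term in (1), and average $v^\star$ over an orthonormal basis:
$$0\ge\tfrac12\|\mathbb E\Psi\|_F^2+2\eta\operatorname{tr}\mathbb E\Psi+\eta\,\mathbb E\|\Psi\|_F^2
=\tfrac12\|\mathbb E\Psi+2\eta I\|_F^2-4\eta^2+\eta\,\mathbb E\|\Psi\|_F^2 .$$
Hence $\mathbb E\|\Psi\|_F^2\le4\eta$. The lower bound on $\mu_a$ and Cauchy–Schwarz give the claim.

**Part 2.** For the shrunken reference, $\|\Psi\|\le3\varepsilon$ and $\|I+\Psi\|\le(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$. The first two terms of (1) sum to at most $\mathbb E|\Psi v^\star|^2\le9\varepsilon^2$. The last equals $\eta(\mathbb E\|I+\Psi\|_F^2-2)\le-2\eta\varepsilon$. The total is negative since $\varepsilon\le\eta/5$.

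**Part 3.** Let $f$ be one of the four entries of $\Psi$, and let $\langle\cdot\rangle$ denote the area average on $B_a$. Under every allowed law, the mean of $f$ has modulus at most $\beta$. Use the densities $1$ and $1+\frac14(\operatorname{sgn}f-\langle\operatorname{sgn}f\rangle)$. They give $|\langle f\rangle|\le\beta$ and then $\langle|f|\rangle\le9\beta$. Sum over the entries. ∎

## B Expansions and constant curvature

**Lemma 1.** *On any $M$ and for every $m\ge1$, some reference of width at most $Cm^2$ has $\operatorname{err}_\infty\le C2^{-m}$.*

*Proof.* Take $\rho<\rho'<\operatorname{inj}(M)$. Transport is analytic near the compact set $\{d(a,b)\le\rho'\}$. So each $a_0$ has a centred chart, a frame and a radius $r$ with two properties:

- The real points of the polydisc of radius $r$ lie within $\rho'-\rho$ of $a_0$.
- For $d(a_0,b)\le\rho'$, the map $x\mapsto P_{x\leftarrow b}$ extends holomorphically to the polydisc of radius $2r$, with a bound independent of $b$.

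Truncate its Taylor series to degree less than $m$ in each variable. The error at radius $r$ is at most $C2^{-m}$. Let $E_bv$ list the $2m^2$ real coefficients of the truncation of $P_{x\leftarrow b}v$, and set it to zero if $d(a_0,b)>\rho'$.

Cover $M$ by finitely many such neighbourhoods and concatenate the encoders. The decoder at $a$ evaluates the polynomial of the first neighbourhood containing $a$. ∎

**Lemma 2.** *Let $M$ have constant curvature $\kappa=\pm1$.*

1. *For every $m\ge1$, some reference of width at most $Cm$ has $\operatorname{err}_\infty\le2^{-m}$. If $\kappa=1$ and $\rho\le\frac12$, width $8m$ achieves $\operatorname{err}_\infty\le\rho^m$.*
2. *Every reference of width $N\ge1$ has $\operatorname{err}_1\ge e^{-CN}$. If $\kappa=1$ and $\rho\le\frac12$, then $\operatorname{err}_1\ge(c\rho^2)^N$ with $c>0$ absolute.*

*Proof.* On a ball of radius less than $\operatorname{inj}(M)$, the metric is $4|dz|^2/(1+\kappa|z|^2)^2$. Use the normalized coordinate frame, in which transport along rays from $0$ is trivial. The model isometry $z\mapsto(z-w)/(1+\kappa\bar wz)$ sends $w$ to $0$ and has derivative $(1+\kappa|w|^2)/(1+\kappa\bar wz)^2$. Therefore
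$$K(z,w)=\frac{1+\kappa z\bar w}{1+\kappa\bar zw}.$$

*Part 1.* Put $X=\kappa w(\bar w-\bar z)/(1+\kappa|w|^2)$, so that $1+\kappa\bar zw=(1+\kappa|w|^2)(1-X)$. Then
$$(1-X^m)K=\frac{1+\kappa z\bar w}{1+\kappa|w|^2}\sum_{q<m}X^q .$$
This is a combination of the $2m$ monomials $z^p\bar z^q$ with $p\le1$ and $q<m$, with coefficients depending only on $w$. It has real width $4m$ and error $|X|^m$.

Let $t=\tan(\rho/2)$ if $\kappa=1$, and $t=\tanh(\rho/2)$ if $\kappa=-1$. Points at distance at most $\rho$ satisfy $|z-w|\le t|1+\kappa\bar zw|$. Hence $|X|\le|w|t|1-X|$, and $|X|\le|w|t/(1-|w|t)$ when $|w|t<1$.

Partition $M$ into finitely many small Borel cells. Choose them so that the $\rho$-neighbourhood of each cell lies in such a chart, with $|w|t\le\frac13$ on the cell. Encode $b$ in the block of its cell, and let the decoder sum the blocks, each cut off outside that neighbourhood. Then $|X|\le\frac12$.

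If $\kappa=1$ and $\rho\le\frac12$, use two hemispheres as the cells. There $|w|\le1$, so $|X|\le t/(1-t)\le\rho$.

*Part 2.* A ball of radius $\rho/2$ is a disc $|z|\le r<1$, with $r=\tan(\rho/4)$ or $\tanh(\rho/4)$. On it,
$$K=\kappa z\bar w+(1-|zw|^2)\sum_{q\ge0}(-\kappa\bar zw)^q .$$
For a kernel $F$, let $\widehat F_{pq}$ be the Lebesgue average of $e^{ip\arg z}F(z,w)e^{-iq\arg w}$ over two copies of the disc, for $0\le p,q\le N$.

The matrix $\widehat K$ is diagonal, with $|\widehat K_{qq}|\ge(1-r^4)(2r^q/(q+2))^2$. By (2), $\widehat R$ has rank at most $N$. Thus
$$\frac{4(1-r^4)r^{2N}}{(N+2)^2}\le\|\widehat K-\widehat R\|\le(N+1)\operatorname{avg}|K-R|\le C(N+1)\operatorname{err}_1(\tau).$$
If $\kappa=1$ and $\rho\le\frac12$, then $C$ is absolute and $r\ge\rho/4$. ∎

**Proof of Theorem 3.** Rescale to $\kappa=1$ and combine Lemma 2 with Proposition 1. ∎

## C Proof of Theorems 2 and 1

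### C.1 Small determinants

Let $K(x,y)$ be holomorphic near $o=(x_o,y_o)\in\mathbb C^2\times\mathbb C^2$. Define
$$\operatorname{Det}_\nu(K,o,r)=\sup\big|\det[K(x^{(i)},y^{(j)})]_{i,j\le\nu}\big|,$$
where the $x^{(i)}$ and $y^{(j)}$ range over the polydiscs of radius $r$ about $x_o$ and $y_o$.

Fix an infinite set $\mathcal N\subset\mathbb N$. Call $K$ *thin at $o$* (along $\mathcal N$) if, for some $r>0$,
$$\nu^{-3/2}\log\operatorname{Det}_\nu(K,o,r)\to-\infty\qquad(\nu\to\infty,\ \nu\in\mathcal N).\tag{3}$$

**Lemma 3.**

1. *Thinness is preserved by separate holomorphic changes of the coordinates $x$ and $y$, by multiplication by holomorphic factors $f(x)g(y)$, and by $\partial_{x_1}$.*
2. *If $K$ is thin at $o$, and is holomorphic and bounded on the polydisc of radius $r_0$ about $o$, then (3) holds for every $r<r_0$.*

*Proof.* A coordinate change only alters the radius. A separated factor multiplies the determinant by at most $C^\nu$. The determinant for $\partial_{x_1}K$ is obtained from that for $K$ by differentiating once in each $x_1^{(i)}$. By Cauchy's estimate this costs $C^\nu$ on a smaller polydisc.

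For part 2, let (3) hold at radius $r_1$, and let $r_1<r<r_0$. Apply Hadamard's three-circles theorem on complex lines through the centre of the polydisc in $\mathbb C^{4\nu}$. This gives
$$\operatorname{Det}_\nu(r)\le\operatorname{Det}_\nu(r_1)^\theta\operatorname{Det}_\nu(r_0)^{1-\theta},$$
with $\theta>0$ independent of $\nu$. Finally, $\operatorname{Det}_\nu(r_0)\le\nu!\,C^\nu=e^{o(\nu^{3/2})}$. ∎

**Lemma 4.** *Suppose that, for $N$ in an infinite set $\mathcal N_0$, there are references of width $N$ with $\operatorname{err}_1\le\varepsilon_N$, where $\varepsilon_N>0$ and $N^{-1/2}\log\varepsilon_N\to-\infty$. Then the transport kernel is thin along $2\mathcal N_0$ at every diagonal point.*

*Proof.* Rescale a centred chart so that $K$ is holomorphic and bounded on the polydisc of radius $2$, and $[-1,1]^2$ has diameter less than $\rho$ in $M$. Write $\varepsilon=\varepsilon_N$ and $m=\lceil\log_2(1/\varepsilon)\rceil$.

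Let $K_m$ be the Taylor truncation of $K$ to degree less than $m$ in each of its four variables. Then $|K-K_m|\le C\varepsilon$ on the unit polydisc. By (2), $\|R-K_m\|_{L^1([-1,1]^4)}\le C\varepsilon$.

Let $\Pi$ be the $L^2([-1,1]^4)$ projection onto polynomials of these degrees. It acts on $x$ and $y$ separately, so $\Pi R$ is still a sum of $N$ products.

The Legendre polynomials satisfy $|L_l|\le1$ on $[-1,1]$. Laplace's integral formula gives $|L_l(z)|\le(r+\sqrt{1+r^2})^l$ for $|z|\le r$. Fix $r>0$ with $(r+\sqrt{1+r^2})^4\le\sqrt2$. On the polydisc of radius $r$, the Legendre expansion gives $|\Pi F|\le m^82^{m/2}\|F\|_{L^1}$. Hence, there,
$$|K-\Pi R|\le|K-K_m|+|\Pi(K_m-R)|\le C\varepsilon^{1/3}.$$

Consider a $2N\times2N$ matrix of values of $K$ on this polydisc. All its singular values are at most $CN$, and $N$ of them are at most $CN\varepsilon^{1/3}$. So $\operatorname{Det}_{2N}\le(CN)^{2N}\varepsilon^{N/3}$, which gives (3). ∎

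Let $\Omega\subset TM$ be the set of $(b,v)$ such that the geodesic $t\mapsto\exp_b(tv)$, $0<t\le1$, has no point conjugate to $b$. This set is open and connected. The map $(b,v)\mapsto(\exp_bv,b)$ is a local analytic diffeomorphism on it.

Transport along these geodesics therefore defines a holomorphic germ $K(x,y)$ at each point of $\Omega$. By Lemma 3(1), its thinness does not depend on charts or frames.

**Lemma 5.** *If transport is thin at one point of $\Omega$, it is thin at every point of $\Omega$.*

*Proof.* The thin points form an open set by definition. Let $o$ be a limit of thin points, and let $K$ be holomorphic and bounded on the polydisc of radius $3r$ about $o$. Take a thin point $o'$ within $r/2$ of $o$. By Lemma 3(2), (3) holds at radius $r$ about $o'$, and hence at radius $r/2$ about $o$. So the set of thin points is also closed. ∎

### C.2 A nondegenerate branch point is not thin

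Write $x=(x_1,x_2)$ and $\partial_2=\partial/\partial x_2$.

**Lemma 6.** *Let $A_0(x,y)$, $A_1(x,y)$ and $\varphi(x_2,y)$ be holomorphic near $0$, with $A_1(0)\ne0$ and $\varphi(0)=0$. Assume that*
$$y\mapsto\big(\varphi(0,y),\,\partial_2\varphi(0,y)\big)\quad\text{has invertible differential at }y=0.\tag{4}$$
*Put $h=x_1-\varphi(x_2,y)$ and $K=A_0+A_1\sqrt h$ on $\{\operatorname{Re}h>0\}$. Then, for all small $t_1>0$, $K$ is not thin at $o=((t_1,0),0)$ along any infinite set.*

*Proof.* **Normalization.** Replace $x_1$ by $x_1-\varphi(x_2,0)$. This preserves $o$ and (4), and makes $\varphi(x_2,0)\equiv0$.

We have $G:=\partial_{x_1}^3K=h^{-5/2}(\frac38A_1+O(|h|))$. After multiplying $K$ by a constant, we can therefore choose a polydisc $\mathcal P$ about $0$ on which
$$|\partial_2^2\varphi|\le1,\qquad\text{and}\qquad \tfrac12\le|h|^{5/2}|G|\le2\ \text{ wherever }\operatorname{Re}h>0 .$$
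Let $3t_1$ be less than the radius of $\mathcal P$. Suppose $K$ is thin at $o$. By Lemma 3(1), $G$ satisfies (3) at some radius $2r<t_1/2$.

**Choice of points.** For small $p=(u,\zeta)\in\mathbb R\times\mathbb C$, set $x(p)=(|\zeta|^2+iu,\zeta)$. By (4) and the inverse function theorem, there is a small $y(p)$ with
$$\varphi(\zeta,y(p))=|\zeta|^2+iu,\qquad\partial_2\varphi(\zeta,y(p))=2\bar\zeta .$$
Choose $\delta>0$ so that all coordinates of $x(p)$ and $y(p)$ have modulus less than $r$ when $|u|,|\zeta|\le\delta$.

For $q=(u',\zeta')$, Taylor expansion of $\varphi(\cdot,y(q))$ at $\zeta'$ gives
$$h_{pq}(t):=h\big(x(p)+(t,0),\,y(q)\big)=t+|\zeta-\zeta'|^2+i\big(u-u'-2\operatorname{Im}(\zeta\overline{\zeta'})\big)-R_{pq},\tag{5}$$
where $|R_{pq}|\le\frac12|\zeta-\zeta'|^2$.

For large $k$, the lattice $u\in k^{-1}\mathbb Z$, $\zeta\in k^{-1/2}\mathbb Z[i]$ has at least $c_\delta k^2$ points with $|u|,|\zeta|\le\delta$. Given a large $\nu$, take $k=\lceil\sqrt{\nu/c_\delta}\,\rceil$ and select $\nu$ of these points. Form the $\nu\times\nu$ matrix
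$$H(t)_{pq}=k^{-5/2}\,G\big(x(p)+(t,0),\,y(q)\big).$$
It is holomorphic on $|t-t_1|<t_1$, since the points lie in $\mathcal P$ and $\operatorname{Re}h_{pq}\ge\operatorname{Re}t>0$.

**Row sums.** Fix $p$ and $t$. Index $q$ by $m=\sqrt k(\zeta-\zeta')\in\mathbb Z[i]$ and $l=k(u-u')\in\mathbb Z$. Put $\alpha_m=2k\operatorname{Im}(\zeta\overline{\zeta'})-k\operatorname{Im}t$, which does not depend on $l$. By (5),
$$\operatorname{Re}(kh_{pq})\ge k\operatorname{Re}t+\tfrac12|m|^2,\qquad|\operatorname{Im}(kh_{pq})|\ge|l-\alpha_m|-\tfrac12|m|^2 .$$
Adding three times the first inequality to the second gives
$$4|kh_{pq}|\ge k\operatorname{Re}t+|m|^2+|l-\alpha_m| .$$
Also $|H_{pq}|\le2|kh_{pq}|^{-5/2}$. Uniformly in $\alpha\in\mathbb R$ and $\lambda>0$,
$$\sum_{l\in\mathbb Z}(\lambda+|l-\alpha|)^{-5/2}\le C(\lambda^{-5/2}+\lambda^{-3/2}),$$
and $\sum_{m\ne0}|m|^{-3}<\infty$. For any $s>0$, these estimates have two consequences.

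- If $\operatorname{Re}t\ge s/(2k)$, every absolute row sum of $H(t)$ is at most a constant $C_s\ge1$. Hence $|\det H(t)|\le C_s^\nu$.
- If $t=s/k$, then $\alpha_0=0$. The off-diagonal absolute row sums are at most an absolute constant $C_0$. Each diagonal entry has modulus at least $\frac12s^{-5/2}$.

Fix $s$ with $\frac12s^{-5/2}\ge C_0+1$. By Gershgorin's theorem, every eigenvalue of $H(s/k)$ has modulus at least $1$. So $|\det H(s/k)|\ge1$.

**Return to $o$.** Apply the three-circles theorem to $\det H(t)$, with centre $t_1$ and radii
$$r<r_2=t_1-\frac sk<r_3=t_1-\frac s{2k}.$$
The inner circle has weight $\theta=\log(r_3/r_2)/\log(r_3/r)\ge c/k$. Therefore
$$\max_{|t-t_1|=r}|\det H(t)|\ge C_s^{-\nu/\theta}\ge e^{-C\nu k}\ge e^{-C'\nu^{3/2}} .$$
For such $t$, all the points lie in the polydisc of radius $2r$ about $o$. Thus $\operatorname{Det}_\nu(G,o,2r)\ge e^{-C'\nu^{3/2}}$ for all large $\nu$, contradicting (3). ∎

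### C.3 Transport branches at a fold

For a unit vector $u$, let $\gamma_u$ be its geodesic. Let $j(u,t)$ solve $j''+\kappa(\gamma_u(t))j=0$ with $j(0)=0$ and $j'(0)=1$, where $\kappa$ is the Gaussian curvature. Let $\ell(u)\in(0,\infty]$ be its first positive zero.

When this zero exists, $j'<0$ there. So $\{\ell<\infty\}$ is open and $\ell$ is analytic on it. Reversing the geodesic shows that
$$\iota(u)=-\gamma_u'(\ell(u))$$
is an analytic involution of $\{\ell<\infty\}$ that preserves $\ell$. In particular, $\iota$ is a diffeomorphism.

Call $u$ a *fold direction* if $\ell(u)<\infty$ and $\partial_\theta\ell(u)\ne0$. Here $\theta$ is the angle in the circle of unit vectors at the base point of $u$.

**Lemma 7.** *If $M$ has a fold direction, then transport is not thin at any point of $\Omega$, along any infinite set.*

*Proof.* Parametrize unit vectors near the fold direction $u_0$ by the base point $y$ and the angle $\theta$ in a frame, with $u_0=(0,0)$. Take coordinates $x$ centred at the conjugate point, with $\partial_{x_2}$ equal there to the velocity of $\gamma_{u_0}$.

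Nearby geodesics are graphs $x_1=X(x_2,y,\theta)$. Regard arclength $t$ as a function of $(x_2,y,\theta)$. At the origin, $t_{x_2}\ne0$. Also $t_\theta=0$ there, because the Jacobi field $\partial_\theta\gamma=j\,i\gamma'$ vanishes.

**Normal form.** The Jacobian of $(\theta,t)\mapsto x$ is $j$ times a nonvanishing function. Hence $X_\theta$ is $t-\ell(y,\theta)$ times a nonvanishing analytic function. At the origin this gives
$$X_\theta=0,\qquad X_{\theta\theta}\ne0,\qquad X_{\theta x_2}\ne0 .$$
Reverse $x_1$ if necessary so that $X_{\theta\theta}>0$. Let $\theta=\Theta(x_2,y)$ solve $X_\theta=0$, and put $\varphi(x_2,y)=X(x_2,y,\Theta)$.

Then $X-\varphi$ is $(\theta-\Theta)^2$ times a positive analytic function. So
$$x_1-\varphi(x_2,y)=\eta^2$$
for an analytic coordinate $\eta$ that can replace $\theta$. The hypersurface $\eta=0$ is $t=\ell$, and $t-\ell$ changes sign across it. Choose the sign of $\eta$ so that $\eta>0$ means $t<\ell$.

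Transport along the geodesic is an analytic function of $(\eta,x_2,y)$. Splitting it into even and odd parts in $\eta$ gives, on the side $\eta>0$,
$$K=A_0(x,y)+A_1(x,y)\sqrt{x_1-\varphi(x_2,y)}$$
with $A_0$ and $A_1$ analytic.

**The coefficient $A_1(0)$ is nonzero.** Transport sends $\gamma'(0)$ to $\gamma'(t)$. So $K=e^{i(\omega-\theta)}$, where $\omega$ is the angle of $\gamma'(t)$ in the frame at $x$. We have $D_\theta\gamma'=D_t\partial_\theta\gamma=j'\,i\gamma'$. At the origin $\partial_\theta\gamma=0$, so the frame contributes no connection term and $\partial_\theta\omega=j'$. Hence
$$\partial_\theta K=i(j'-1)K\ne0,$$
because $j'<0$. Thus $A_1(0)=\partial_\eta K\ne0$.

**Condition (4) holds.** Since $\Theta_{x_2}=-X_{\theta x_2}/X_{\theta\theta}\ne0$, the map $(x_2,y)\mapsto u=(y,\Theta(x_2,y))$ is a local diffeomorphism.

The unit vector $-\iota(u)$ has position $(\varphi,x_2)$. Its slope is $X_{x_2}$, which equals $\partial_2\varphi$ because $X_\theta=0$. Position and slope are local coordinates on the unit tangent bundle, and $\iota$ is a diffeomorphism. So $(x_2,y)\mapsto(x_2,\varphi,\partial_2\varphi)$ is a local diffeomorphism, which is (4).

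The point $((t_1,0),0)$ with $\eta=\sqrt{t_1}$ represents a point of $\Omega$. By Lemma 6, transport is not thin there. Lemma 5 completes the proof. ∎

### C.4 Folds exist

We use two published theorems.

- **Green (1963).** A smooth metric on $S^2$ whose first conjugate distance $\ell$ is constant on the unit tangent bundle has constant curvature.
- **Hopf (1948).** A smooth metric on the two-dimensional torus without conjugate points is flat.

**Lemma 8.** *If $M$ has conjugate points but no fold direction, its curvature is constant.*

*Proof.* Work on the universal cover $\widetilde M$. Let $Z$ be the nonempty open set of points $b$ at which some unit vector has $\ell<\infty$.

Fix $b\in Z$. On a component of $\{\ell<\infty\}$ in the unit circle at $b$, the function $\ell$ is a constant $\ell_b$. The equation $j(u,\ell_b)=0$ passes to the closure, so this component is the whole circle.

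It follows that $b'=\exp_b(\ell_bu)$ does not depend on $u$. Moreover $b'\in Z$, $\ell_{b'}=\ell_b$ and $b''=b$. Thus $\iota$ is a homeomorphism between the unit circles at $b$ and $b'$.

Collapse the boundary of the disc $\{|v|\le\ell_b\}\subset T_b\widetilde M$ to a point. Then $\exp_b$ induces a map from a sphere to $\widetilde M$. It is a local homeomorphism in the interior. It is also one at the collapsed point, since
$$\exp_b(tu)=\exp_{b'}\big((\ell_b-t)\iota(u)\big).$$
It is therefore a covering, and hence a homeomorphism.

Minimizing geodesics from $b$ have length at most $\ell_b$. Injectivity then gives $d(b,\exp_b(tu))=t$ for $t\le\ell_b$. The same holds at $b'$, so
$$d(b,z)+d(z,b')=\ell_b\qquad\text{for all }z\in\widetilde M .$$

For $b,e\in Z$, add this identity at $z=e$ and $z=e'$. The left side is symmetric in $b$ and $e$, so $\ell_b=\ell_e$. Since $\ell_b$ is constant on $Z$, the set $Z$ is also closed. Thus $\ell$ is constant on the unit tangent bundle of the sphere $\widetilde M$, and Green's theorem applies. ∎

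**Proof of Theorem 2.** By Lemma 8 there is a fold direction. By Lemma 7, transport is not thin at diagonal points along any infinite set.

Let $\varepsilon_N^\ast$ be the infimum of $\operatorname{err}_1$ at width $N$. Lemma 4 now gives $\liminf_N N^{-1/2}\log\varepsilon^\ast_N>-\infty$. This proves the bound for large $N$. Since $\varepsilon_N^\ast$ is nonincreasing, enlarging $C$ covers all $N\ge1$. ∎

**Proof of Theorem 1.** A closed oriented flat surface is a flat torus. Its parallel frame represents transport exactly with width $2$.

The other upper bounds follow from Proposition 1(2) and Lemmas 1 and 2(1), with $m\asymp\log n$. The lower bounds follow from Proposition 1(1), together with Lemma 2(2) or Theorem 2.

Every sphere has conjugate points, since otherwise the exponential map would be a covering $\mathbb R^2\to S^2$. Every nonflat torus has them by Hopf's theorem. ∎

## D Remaining proofs for Section 4

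**Proof of Corollary 1.** Take a finite $\delta$-net $Z\subset M$ with $\delta<\rho/4$. Choose an orthonormal basis $e_1(z),e_2(z)$ at each $z\in Z$. Fix $a\in Z$ and $l\in\{1,2\}$. Let $f(z)$ be a coordinate of $P_{a\leftarrow z}e_l(z)$, for $z\in Z\cap B_a$.

By continuity of $D_a$, the hypothesis extends from rational weights to all probability weights on $Z\cap B_a$. So two weightings with the same mean of $E(z,e_l(z))$ give means of $f$ that differ by at most $2\varepsilon$. By $\ell^1$–$\ell^\infty$ duality, $f$ is within $\varepsilon$ of an affine function of $E(z,e_l(z))$.

Hence the linear encoder
$$E'_zv=\Big(\langle v,e_l(z)\rangle\,\big(1,E(z,e_l(z))\big)\Big)_{l=1,2}\in\mathbb R^{2N+2}$$
has linear decoders with $\|D'_aE'_z-P_{a\leftarrow z}\|\le2\varepsilon$.

Extend both maps to $M$ by transport to and from a nearest net point. By uniform continuity of transport, the resulting reference has error at most $2\varepsilon+o(1)$ for $d(a,b)\le\rho/2$, as $\delta\to0$. Apply Theorem 2 with radius $\rho/2$. ∎

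**Proof of Proposition 2.** Fix a centred chart, and obtain frames by Gram–Schmidt. Solutions of analytic ODEs depend analytically on parameters. So the transport kernel $K_s(x,y)$ extends to a bounded holomorphic function on $O\times\mathcal P$. Here $O$ is a bounded convex complex neighbourhood of $[0,1]$, and $\mathcal P$ is a polydisc about $0$ of some radius $2r$.

By Lemmas 7 and 8, $K_1$ is not thin along any infinite set. Hence for all large $\nu$ we can choose points at radius less than $r$ such that
$$u_\nu(s)=\nu^{-3/2}\log\big|\det[K_s(x^{(i)},y^{(j)})]\big|$$
satisfies $u_\nu(1)\ge-C$. The functions $u_\nu$ are subharmonic on $O$ and uniformly bounded above.

Suppose $W(n)=o(\log^2n)$ at parameter $s$. For every $A>0$ and all large $N$, we then have $W(\lceil e^{A\sqrt N}\rceil)\le N$. Proposition 1(1), Lemma 4 and Lemma 3(2) give $u_{2N}(s)\to-\infty$.

Suppose this limit held on a set of positive measure. By Egorov's theorem it would hold uniformly on a compact set $F\subset[0,1)$ of positive length. Such a set is nonpolar, so it has positive harmonic measure in $O\setminus F$ as seen from $1$. The two-constants theorem would give $u_{2N}(1)\to-\infty$, a contradiction. ∎

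## E Proof of Theorem 4

Rescale to the unit sphere, where
$$P_{a\leftarrow b}v=v-\frac{a\cdot v}{1+a\cdot b}(a+b).$$

**Upper bound.** With $s=(1-a\cdot b)/2$, consider
$$(1-s^m)P_{a\leftarrow b}v=\tfrac12\sum_{q<m}s^q\big[(1+a\cdot b)v-(a\cdot v)(a+b)\big].$$
The right side is equivariant. It is an $\mathbb R^3$-valued polynomial in $a\in S^2$ of degree at most $m+1$, so it has width at most $3(m+2)^2$. Its error is at most $\sin^{2m}(\rho/2)$. Apply Proposition 1(2) with $m\asymp\log n$.

**Lower bound.** Let $\Delta=\nabla^*\nabla+1$ be the Hodge Laplacian on tangent fields. Its eigenspace $H_k$, for $k\ge1$, has eigenvalue $k(k+1)$. It consists of two copies of the irreducible representation of $SO(3)$ of dimension $2k+1$.

For an equivariant $\tau$ of width $N$, the fields $b\mapsto\tau_{a\leftarrow b}^*v$ span a rotation-invariant subspace of $L^2$ of dimension at most $N$. This subspace lies in $\bigoplus_{k\in S}H_k$ for a set $S$ with $\sum_{k\in S}(2k+1)\le N$. In particular $|S|\le\sqrt N$. All these fields are annihilated by
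$$Q=\Delta\prod_{k\in S}\Big(1-\frac{\Delta}{k(k+1)}\Big).$$

Fix $a$ and a unit vector $v\in T_aS^2$. Put $U(b)=\tau_{a\leftarrow b}^*v$, $V(b)=P_{b\leftarrow a}v$ and $z=a\cdot b=\cos\theta$. In polar coordinates $(\theta,\phi)$ about $a$, we have $\nabla_\theta V=0$ and $\nabla_\phi V=i(\cos\theta-1)V$. So for a function $g(z)$,
$$\Delta(gV)=\big(-((1-z^2)g')'+fg\big)V,\qquad f=\frac2{1+z}.$$
Since $((1-z^2)f')'=f^2$, we get $\Delta V=fV$ and $\Delta^2V=0$. Hence $QV=fV$ on $B_a$.

Let $m=2|S|+2$ be the order of $Q$, and put $\psi=(z-\cos\rho)^m(1+z)V$. This is a polynomial tangent field of degree at most $m+2$, so it lies in $\bigoplus_{k\le m+3}H_k$. On that space the $L^2$ operator norm of $Q$ is at most
$$(m+4)^2\prod_{k\ge1}\Big(1+\frac{(m+4)^2}{k^2}\Big)\le(m+4)^2e^{\pi(m+4)} .$$
The space is rotation-invariant of dimension $O(m^2)$, so $\|\cdot\|_\infty\le Cm\|\cdot\|_2$ on it. Since $|\psi|\le2^{m+1}$, we obtain $\|Q\psi\|_\infty\le e^{Cm}$.

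The field $\psi$ vanishes to order $m$ on $\partial B_a$. Integration by parts therefore gives
$$\int_{B_a}\langle V-U,Q\psi\rangle=\int_{B_a}\langle fV,\psi\rangle=\frac{4\pi(1-\cos\rho)^{m+1}}{m+1}.$$
Thus $\operatorname{err}_1(\tau)\ge e^{-Cm}\ge e^{-C'\sqrt N}$. By Proposition 1(1), a competitive equivariant reference has $N\ge c\log^2n$ for large $n$. ∎
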